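# The least dimension of the dual space in a conjugation scheme for e-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugation scheme of Martínez-Legaz and Vicente-Pérez for e-convex functions on $\mathbb R^n$ uses $2n+1$ dual variables. For $n\ge2$, we determine how many are needed by a scheme whose conjugates are e-convex and whose second conjugation fixes, among proper functions, exactly the e-convex ones. The answer is $n+1$. It becomes $n+\lceil\theta n\rceil$ if the halfspaces that occur as domains of elementary functions must depend on the dual variable in a countably $\theta$-Hölder way, $0<\theta\le1$. It is $2n$ for semialgebraic couplings, and $2n+1$ if, for each primal point, the domain of the coupling is given by one strict affine inequality in the dual variable.

*Keywords:* Evenly convex function; Generalized conjugation; Coupling function; Space-filling map

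## 1. Introduction

Following Fenchel [7], the solution set of an arbitrary system of strict continuous linear inequalities is called *evenly convex*, or *e-convex*. Functions with an e-convex epigraph, also called *e-convex*, were introduced in [10]. Martínez-Legaz and Vicente-Pérez [8] obtained a Fenchel–Moreau theorem for such functions on a locally convex space $X$. Their dual space is $X^*\times X^*\times\mathbb R$, and their coupling is

$$
c_0(x,(x^*,y^*,\alpha)):=\begin{cases}\langle x,x^*\rangle&\text{if }\langle x,y^*\rangle<\alpha,\\ +\infty&\text{otherwise.}\end{cases}
$$

The duality theory of e-convex optimization has since been built on this space [3–5]. For $X=\mathbb R^n$ it has dimension $2n+1$, whereas Fenchel conjugation needs only $n$ dual variables.

We ask how many of the extra variables are necessary. Some structure must be kept on the dual side, since otherwise any bijection between $\mathbb R^{2n+1}$ and $\mathbb R$ would reduce their number to one. We keep a basic property of $c_0$: conjugates are again e-convex, so that dual problems are convex. A coupling with this property that characterizes e-convexity through second conjugates will be called an *e-coupling*. For $n\ge2$, the least dimension of the dual space of an e-coupling on $\mathbb R^n$ turns out to be:

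- $n+1$ with no further requirement;
- $n+\lceil\theta n\rceil$ under a countable Hölder condition of exponent $\theta\in(0,1]$;
- $2n$ if the coupling is semialgebraic, or if no two dual points give the same function up to a constant;
- $2n+1$ if, as for $c_0$, the domain of each $c(x,\cdot)$ is defined by one strict affine inequality.

Thus the scheme of [8] is optimal in the last class. Outside that class one variable can be removed by a polynomial formula, and further savings are possible exactly at the price of lower regularity.

The closest earlier work is that of Volle, Martínez-Legaz and Vicente-Pérez [13]. They represent e-convex functions by continuous affine functions together with "valley" functions, which equal $-\infty$ on an open halfspace and $+\infty$ elsewhere. Slopes and halfspaces can then be indexed separately. However, a coupling on $\mathbb R^n\times\mathbb R^m$ that takes the value $-\infty$ is never an e-coupling (Lemma 13). We know of no earlier e-coupling on $\mathbb R^n$ with fewer than $2n+1$ dual variables, and of no earlier lower bound.

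Section 2 contains the definitions and a criterion for recognizing e-couplings. In Section 3 we construct the smaller schemes, including one with dual space $X^*\times\mathbb R$ for every separable normed space $X$. Section 4 proves the lower bounds. The main step is a dichotomy for the position of the dual points that represent affine functions. Section 5 collects the exact values.

All spaces are real, normed and nontrivial, and dual spaces carry the norm topology. We write $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$, $\delta_C$ for the indicator function of $C$, and $f^{**}$ for the Fenchel biconjugate of $f$. The symbols $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{eco}$ denote closure, relative interior, affine hull and e-convex hull. As in [8], $M_f:=\operatorname{eco}(\operatorname{dom}f)$. We identify $\mathbb R^n$ with its dual, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. Recall that open convex sets are e-convex, and that even convexity is preserved by intersections of sets and by suprema of functions.

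## 2. Couplings for e-convex functions

Let $c:X\times W\to\overline{\mathbb R}$, and put $c_w:=c(\cdot,w)$ and $\operatorname{dom}c:=\{(x,w):c(x,w)<+\infty\}$. The conjugates of $f:X\to\overline{\mathbb R}$ and $g:W\to\overline{\mathbb R}$ in the sense of Moreau [9] are

$$
f^c(w):=\sup_{x\in X}\{c(x,w)-f(x)\},\qquad g^{c'}(x):=\sup_{w\in W}\{c(x,w)-g(w)\},
$$

where undefined differences are taken to be $-\infty$. It follows that

$$
f^{cc'}=\sup\{c_w-\beta:\ w\in W,\ \beta\in\mathbb R,\ c_w-\beta\le f\}.\tag{1}
$$

The functions $c_w-\beta$ are called *elementary*.

We will use three known results. The first two come from [10] and are recalled in [8, Theorems 1 and 2]. The third is the biconjugation theorem of [8]; see also [4, Theorem 2.1].

**Theorem 1.** *An e-convex function on $\mathbb R^n$ that takes the value $-\infty$ takes no finite value.*

**Theorem 2.** *A proper convex function $f$ on $\mathbb R^n$ is e-convex if and only if it is lower semicontinuous at each point of $M_f$.*

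**Theorem 3.** *A proper function $f$ on $X$ is e-convex if and only if $f^{c_0c_0'}=f$.*

We will also use that the sum of a continuous affine function and the indicator function of an e-convex set is e-convex [8, Proposition 5].

**Definition 4.** A function $c:X\times W\to\overline{\mathbb R}$ is an *e-coupling*, with *dual space* $W$, if:

(E1) a proper function $f$ on $X$ satisfies $f^{cc'}=f$ if and only if it is e-convex;

(E2) $c(x,\cdot)$ is e-convex for every $x\in X$.

Since $c(x,\cdot)=(\delta_{\{x\}})^c$, condition (E2) says precisely that all proper functions have e-convex conjugates.

For a coupling on $\mathbb R^n\times\mathbb R^m$, let $S$ be the set of those $w$ for which $\operatorname{dom}c_w$ is an open halfspace. Let $\Sigma:=\mathbb S^{n-1}\times\mathbb R$, and define $h:S\to\Sigma$ by

$$
h(w)=(y,\alpha)\iff\operatorname{dom}c_w=\{x:\langle x,y\rangle<\alpha\}.
$$

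**Definition 5.** Let $0<\theta\le1$. A coupling $c$ on $\mathbb R^n\times\mathbb R^m$ is

(a) *$\theta$-regular* if $S$ is a countable union of sets on each of which $h$ is Hölder continuous with exponent $\theta$;

(b) *irredundant* if $c_w=c_{w'}+\beta$ with $\beta\in\mathbb R$ implies $w=w'$;

(c) *linearly constrained* if for every $x$ there is an affine function $g_x$ on $\mathbb R^m$ with $\operatorname{dom}c(x,\cdot)=\{w:g_x(w)<0\}$.

In (c), nothing is assumed about the dependence of $g_x$ on $x$.

**Remark 6.** The coupling $c_0$ is a linearly constrained e-coupling. Every coupling with semialgebraic domain is $1$-regular. Indeed, $S$ and $h$ are then semialgebraic by the Tarski–Seidenberg theorem, so $S$ is a finite union of $C^1$ manifolds on which $h$ is $C^1$ [2].

Our constructions rest on the next criterion. Its point is that a halfspace need not be paired with every slope, because a slope may be moved along the outer normal of the halfspace.

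**Proposition 7.** *Let $c(x,w)=\langle x,p(w)\rangle+\delta_{D(w)}(x)$, where $p(w)\in X^*$ and $D(w)\subset X$ is e-convex. Assume that:*

(i) *for every $x^*\in X^*$ there is $w$ with $p(w)=x^*$ and $D(w)=X$;*

(ii) *for all $x^*\in X^*$, $y^*\in X^*\setminus\{0\}$ and $\alpha\in\mathbb R$ there are $t\ge0$ and $w$ with $p(w)=x^*+ty^*$ and $D(w)=\{x:\langle x,y^*\rangle<\alpha\}$.*

*Then $f^{cc'}=f^{c_0c_0'}$ for every $f:X\to\overline{\mathbb R}$. In particular, $c$ satisfies* (E1).

**Proof.** The inequality $c_w-\beta\le f$ holds if and only if $\langle\cdot,p(w)\rangle-\beta\le f$ and $M_f\subset D(w)$. Hence, by (1), $f^{cc'}\equiv-\infty$ if $f$ has no continuous affine minorant.

Suppose that $\langle\cdot,x^*\rangle-\beta\le f$. The same observation and (i) give $f^{cc'}=f^{**}$ on $M_f$. If $x_0\notin M_f$, some open halfspace $\{x:\langle x,y^*\rangle<\alpha\}$ contains $\operatorname{dom}f$ and misses $x_0$. Take $t$ and $w$ as in (ii). Then $c_w-\beta-t\alpha\le f$ and $c_w(x_0)=+\infty$. Thus $f^{cc'}=f^{**}+\delta_{M_f}$.

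In both cases the result does not depend on $c$. Since $c_0$ satisfies (i) and (ii), the conclusion follows, with (E1) given by Theorem 3. $\square$

## 3. Conjugation schemes with smaller dual spaces

The scalar variable of $c_0$ can be removed by a stereographic parametrization of the halfspaces.

**Proposition 8.** *For every normed space $X$, the function*

$$
c_1(x,(p,u)):=\begin{cases}\langle x,p\rangle&\text{if }\langle x,u\rangle+\|u\|^2<1,\\+\infty&\text{otherwise}\end{cases}
$$

*is an e-coupling with dual space $X^*\times X^*$. For the Euclidean space $X=\mathbb R^n$, it is semialgebraic and irredundant.*

**Proof.** The domain of $c_1(x,\cdot)$ is open and convex, which gives (E2). For $u=0$, the domain of $c_1(\cdot,(p,u))$ is $X$. For $u=\tau y$ with $\|y\|=1$ and $\tau>0$, it is $\{x:\langle x,y\rangle<\tau^{-1}-\tau\}$. The map $\tau\mapsto\tau^{-1}-\tau$ is a bijection from $(0,\infty)$ onto $\mathbb R$, so each open halfspace arises from exactly one $u$. This gives irredundancy, as well as the hypotheses of Proposition 7 with $t=0$. The formula is clearly semialgebraic in the Euclidean case. $\square$

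To go further, we let the norm of the slope take part in selecting the halfspace. The classical lifting of balls to a paraboloid allows us to do this without losing convexity in the dual variable.

Let $k\ge1$ and $T:=[0,\infty)\times\mathbb R^{k-1}$. Write its points as $r=(r_1,r')$, and let $|\cdot|$ be the Euclidean norm. Consider maps $y:T\to X^*$ and $\gamma:T\to\mathbb R$, and put $H(r):=\{x:\langle x,y(r)\rangle<\gamma(r)\}$. Assume that:

(H1) $(x,r)\mapsto\langle x,y(r)\rangle-\gamma(r)$ is continuous;

(H2) every open halfspace equals $H(r)$ for points $r$ with arbitrarily large $r_1$.

For $w=(p,v,s)\in X^*\times\mathbb R^{k-1}\times\mathbb R$, set $\rho(w):=(\|p\|,v)\in T$ and

$$
I(w):=\{r\in T:\ |r-\rho(w)|^2\le|\rho(w)|^2-s\},\qquad D(w):=\bigcap_{r\in I(w)}H(r).
$$

An empty intersection is understood to be $X$. Define

$$
c(x,w):=\langle x,p\rangle+\delta_{D(w)}(x).\tag{2}
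$$

**Proposition 9.** *Under* (H1) *and* (H2), *formula* (2) *defines an upper semicontinuous e-coupling with dual space $X^*\times\mathbb R^k$. Its second conjugates coincide with those of $c_0$.*

**Proof.** Expanding the square, we get

$$
\operatorname{dom}c(x,\cdot)=\bigcap_{r\in T:\ x\notin H(r)}\{(p,v,s):\ 2r_1\|p\|+2\langle r',v\rangle-s<|r|^2\}.
$$

Since $r_1\ge0$, each set on the right is open and convex. This proves (E2).

Next we check the hypotheses of Proposition 7. Each $D(w)$ is e-convex. If $s>|\rho(w)|^2$, then $I(w)=\emptyset$ and $D(w)=X$, which gives (i). Let $x^*,y^*,\alpha$ be as in (ii). By (H2), there is $r$ with $r_1\ge\|x^*\|$ and $H(r)=\{x:\langle x,y^*\rangle<\alpha\}$. By continuity, $\|x^*+ty^*\|=r_1$ for some $t\ge0$. For $w:=(x^*+ty^*,r',|r|^2)$ we have $I(w)=\{r\}$, so $D(w)=H(r)$. This gives (ii).

Finally, let $(x_j,w_j)\to(x,w)$ with $x_j\notin D(w_j)$. Choose $r^j\in I(w_j)$ with $x_j\notin H(r^j)$. The sequence $(r^j)$ is bounded. Any cluster point $r$ belongs to $I(w)$, and $x\notin H(r)$ by (H1). Hence $\operatorname{dom}c$ is open. As $c$ is continuous on this set, it is upper semicontinuous. $\square$

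**Theorem 10.** *Every separable normed space $X$ admits an upper semicontinuous e-coupling with dual space $X^*\times\mathbb R$.*

**Proof.** Let $B_{X^*}$ be the dual unit ball with its weak* topology. The convex set $K:=B_{X^*}\times[-1,1]$ is compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem, it is a continuous image of $[0,1]$. Extending such a parametrization by reflections, we obtain a continuous $2$-periodic surjection $(y,\gamma):[0,\infty)\to K$.

Since $y$ is bounded and weak* continuous, (H1) holds. Every open halfspace is defined by some element of $K$, so (H2) holds. Apply Proposition 9 with $k=1$. $\square$

The quantitative version uses the following result of Badger and Palmer [1]; see also Shchepin [12]. The case $d=1$ is the classical Peano–Hilbert curve.

**Theorem 11.** *For every $d\ge1$ there is a surjection $[0,1]^d\to[0,1]^{d+1}$ that is Hölder continuous with exponent $d/(d+1)$.*

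By composition, for $1\le k\le n$ there is a $(k/n)$-Hölder surjection from $[0,1]^k$ onto an $n$-dimensional cube. All smaller exponents were already available from [11], and the cases $k=1$ and $k=n$ are classical. Thus [1] is needed below only when $\theta n$ is an integer strictly between $1$ and $n$.

**Theorem 12.** *Let $n\ge2$, $0<\theta\le1$ and $k:=\lceil\theta n\rceil$. There is an upper semicontinuous $\theta$-regular e-coupling on $\mathbb R^n\times\mathbb R^{n+k}$.*

**Proof.** Take a $\theta$-Hölder surjection $\psi:[0,1]^k\to[-1,1]^n$ and extend it to $\mathbb R^k$ by reflections. Let $\lambda:[0,\infty)\to\mathbb R$ be Lipschitz, with $\lambda=j$ on $[2j,2j+1]$ for $j=0,1,\dots$. Spherical coordinates provide a Lipschitz surjection $\kappa:\mathbb R^n\to\Sigma$. Put

$$
(y(r),\gamma(r)):=\kappa\big(\lambda(r_1)\psi(r)\big),\qquad r\in T.
$$

This map is $\theta$-Hölder on bounded sets, and it sends $[2j,2j+1]\times[0,1]^{k-1}$ onto $\kappa([-j,j]^n)$. Hence (H1) and (H2) hold. It remains to show that (2) is $\theta$-regular.

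Let $w\in S$. Then $I(w)\ne\emptyset$, so $R(w):=(|\rho(w)|^2-s)^{1/2}$ is defined and $\rho(w)\in I(w)$. Every $H(r)$ with $r\in I(w)$ contains the halfspace $D(w)$, and therefore has the same unit outer normal. Consequently,

$$
h(w)=\Big(y(\rho(w)),\ \min_{r\in I(w)}\gamma(r)\Big).\tag{3}
$$

The set $I(w)$ is the image of the closed ball with center $\rho(w)$ and radius $R(w)$ under the metric projection onto $T$. Hence the Hausdorff distance between $I(w)$ and $I(w')$ is at most $|\rho(w)-\rho(w')|+|R(w)-R(w')|$.

The functions $\rho$ and $R$ are Lipschitz on each of the sets

$$
\{w\in S:|w|\le j,\ R(w)=0\},\qquad\{w\in S:|w|\le j,\ R(w)\ge1/j\},\qquad j\ge1.
$$

These sets cover $S$, and by (3) the map $h$ is $\theta$-Hölder on each of them. $\square$

## 4. Lower bounds on the dimension of the dual space

In this section $c$ is an arbitrary e-coupling on $\mathbb R^n\times\mathbb R^m$. We will repeatedly use an elementary fact:

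$(*)$ A convex function on a linear space that never takes the value $-\infty$ and is majorized by an affine function differs from that function by a constant.

**Lemma 13.** *The coupling $c$ never takes the value $-\infty$, and every $c_w$ is e-convex.*

**Proof.** If $c(x,\cdot)$ took the value $-\infty$, it would have no finite value, by (E2) and Theorem 1. By (1), every second conjugate would then be infinite at $x$. This contradicts (E1) for $f=0$.

Thus $c_w$ is proper or identically $+\infty$. In the first case, (1) gives $(c_w)^{cc'}=c_w$, and (E1) applies. $\square$

**Lemma 14.** *Let $p\in\mathbb R^n$.*

(a) *There is $w$ such that $c_w-\langle\cdot,p\rangle$ is a real constant.*

(b) *For every open halfspace $H$ there is $w$ such that $\operatorname{dom}c_w=H$ and $c_w-\langle\cdot,p\rangle$ is bounded above on $H$.*

**Proof.** (a) By (E1) and (1), $\langle\cdot,p\rangle$ has an elementary minorant. Apply $(*)$.

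(b) The function $f:=\langle\cdot,p\rangle+\delta_H$ is proper and e-convex. Fix a boundary point $x_0$ of $H$. Since $f^{cc'}(x_0)=+\infty$, there is an elementary function $e=c_w-\beta\le f$ with $e(x_0)>\langle x_0,p\rangle$. It is proper and e-convex, and $H\subset\operatorname{dom}e$.

Suppose that this inclusion is strict. Then every open halfspace containing $\operatorname{dom}e$ contains $\operatorname{cl}H$, so $x_0\in M_e$. By Theorem 2,

$$
e(x_0)\le\liminf_{x\to x_0,\ x\in H}e(x)\le\langle x_0,p\rangle,
$$

a contradiction. $\square$

For a linear subspace $L\subset\mathbb R^n$, put

$$
W_L:=\{w\in\mathbb R^m:\ c_w\text{ is real-valued and affine on }L\}.
$$

For $w\in W_L$, let $\pi_L(w)\in L^*$ be the linear part of $c_w|_L$. The set $A:=W_{\mathbb R^n}$ consists of the dual points that represent affine functions, and it is contained in every $W_L$.

Lemma 14(b) and $(*)$ have the following consequence:

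$$
\pi_{y^\perp}\ \text{ maps }\ h^{-1}(y,\alpha)\cap W_{y^\perp}\ \text{ onto }\ (y^\perp)^*\qquad\text{whenever }(y,\alpha)\in\Sigma,\ \alpha>0.\tag{4}
$$

Indeed, in this case the halfspace $\{x:\langle x,y\rangle<\alpha\}$ contains $y^\perp$.

**Lemma 15.** *For all linear subspaces $L,M\subset\mathbb R^n$, the set $W_L$ is convex, the map $\pi_L$ is affine, and $W_L\cap W_M=W_{L+M}$.*

**Proof.** Let $w,w'\in W_L$ and $0<t<1$. By (E2),

$$
c_{tw+(1-t)w'}\le tc_w+(1-t)c_{w'}.
$$

The right-hand side is affine on $L$, so $(*)$ gives the first two assertions.

Let $w\in W_L\cap W_M$. The forms $\pi_L(w)$ and $\pi_M(w)$ agree on $L\cap M$, so they have a common linear extension $\ell$ to $L+M$. For $x\in L$ and $x'\in M$,

$$
c_w(x+x')\le\tfrac12c_w(2x)+\tfrac12c_w(2x')=c_w(0)+\ell(x+x').
$$

By $(*)$, $w\in W_{L+M}$. The reverse inclusion is obvious. $\square$

**Theorem 16.** *One has $\dim A\ge n$, and $A$ is an affine subspace if equality holds. Moreover, $m\ge n+1$.*

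**Proof.** By Lemmas 14(a) and 15, $\pi_{\mathbb R^n}$ is an affine map from $A$ onto $\mathbb R^n$. Hence $\dim A\ge n$. If equality holds, the extension of this map to $\operatorname{aff}A$ is bijective, which forces $A=\operatorname{aff}A$. If $m\le n$, it follows that $A=\mathbb R^m$, contrary to Lemma 14(b). $\square$

In particular, the symmetry of Fenchel conjugation cannot be retained.

**Corollary 17.** *There is a proper e-convex function $g$ on $\mathbb R^m$ with $g^{c'c}\ne g$.*

**Proof.** Every function $g^{c'c}$ is e-convex, by (E2) and the analogue of (1). If the assertion failed, then by Lemma 13 the transposed coupling would be an e-coupling on $\mathbb R^m\times\mathbb R^n$. Theorem 16 would give both $m\ge n+1$ and $n\ge m+1$. $\square$

In the coupling (2), all points of the paraboloid $s=|\rho(w)|^2$ are limits of points of $A$. The next theorem shows that a similar degeneration occurs in every e-coupling with $m<2n$.

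**Theorem 18.** *Let $n\ge2$. At least one of the following holds:*

(a) *$m\ge n+\dim A$;*

(b) *there is a countable union $N$ of proper linear subspaces of $\mathbb R^n$ such that $W_{y^\perp}\subset\operatorname{cl}A$ for every nonzero $y\notin N$.*

**Proof.** Suppose that (a) fails. After translating the dual variable, we may assume that $0\in\operatorname{ri}A$. Then $V:=\operatorname{aff}A$ is a linear subspace of codimension $q<n$.

First consider the linear hyperplanes $L$ for which $W_L\subset V$ but $W_L\not\subset\operatorname{cl}A$. For each of them $\operatorname{aff}W_L=V$. Since $W_L\subset\operatorname{cl}(\operatorname{ri}W_L)$, the set

$$
U_L:=\operatorname{ri}W_L\setminus\operatorname{cl}A
$$

is nonempty, and it is open in $V$. Two distinct hyperplanes $L,M$ span $\mathbb R^n$, so $W_L\cap W_M=A$ by Lemma 15. Thus the sets $U_L$ are pairwise disjoint, and there are only countably many such hyperplanes. Their normals lie on countably many lines, which are proper subspaces because $n\ge2$.

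It remains to treat the hyperplanes with $W_L\not\subset V$. For a linear form $\varphi$ on $\mathbb R^m$ that vanishes on $V$, put

$$
Y_\varphi:=\{y\ne0:\ \varphi(w)>0\text{ for some }w\in W_{y^\perp}\}.
$$

We claim that $Y_\varphi$ does not span $\mathbb R^n$. Otherwise there are a basis $y_1,\dots,y_n$ and points $w_i\in W_{y_i^\perp}$ with $\varphi(w_i)>0$. Since $q<n$, some nontrivial combination $v:=\sum_i\lambda_iw_i$ belongs to $V$. Applying $\varphi$, we see that both

$$
I:=\{i:\lambda_i>0\}\qquad\text{and}\qquad J:=\{i:\lambda_i<0\}
$$

are nonempty. Because $0\in\operatorname{ri}A$, we may rescale the coefficients so that $\sum_i|\lambda_i|\le\frac12$ and $2v\in A$. Consider the point

$$
u:=\sum_{i\in I}\lambda_iw_i=\sum_{j\in J}|\lambda_j|w_j+\tfrac12(2v),
$$

and the subspaces $L:=\bigcap_{i\in I}y_i^\perp$ and $M:=\bigcap_{j\in J}y_j^\perp$.

The first expression exhibits $u$ as a convex combination of $0$ and the $w_i$, $i\in I$, all of which lie in $W_L$. The second exhibits it as a convex combination of $0$, $2v$ and the $w_j$, $j\in J$, all of which lie in $W_M$. As the $y_i$ are independent and $I\cap J=\emptyset$, we have $L+M=\mathbb R^n$. Lemma 15 now gives $u\in A$. This contradicts $\varphi(u)>0$ and proves the claim.

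Let $\varphi_1,\dots,\varphi_q$ be a basis of the linear forms vanishing on $V$. If $y\ne0$ and $W_{y^\perp}\not\subset V$, then $y$ belongs to one of the sets $Y_{\pm\varphi_i}$. We take for $N$ the union of $\{0\}$, the spans of these sets, and the lines found above. $\square$

**Corollary 19.** *Let $n\ge2$. If $S\cap\operatorname{cl}A=\emptyset$, then $m\ge2n$. This is the case if $A$ is closed, and in particular if $c$ is irredundant.*

**Proof.** By (4), every $W_{y^\perp}$ meets $S$. Hence alternative (b) of Theorem 18 is excluded, and $m\ge n+\dim A\ge2n$.

Since $S\cap A=\emptyset$, the hypothesis holds when $A$ is closed. If $c$ is irredundant, the affine map $\pi_{\mathbb R^n}$ is injective on the convex set $A$. Thus $\dim A=n$, and $A$ is closed by Theorem 16. $\square$

Under alternative (b), the dual points in (4) are confined, for almost every halfspace containing the origin, to the relative boundary of a convex set. We combine this with the covering argument behind Eilenberg's inequality [6, 2.10.25].

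**Theorem 20.** *If $n\ge2$ and $c$ is $\theta$-regular, then $m\ge(1+\theta)n$.*

**Proof.** Suppose that $m<(1+\theta)n$. Then $m<2n\le n+\dim A$, so alternative (b) of Theorem 18 holds. Put $B:=\operatorname{cl}A\setminus A$, and let $\mu$ be the $n$-dimensional surface measure on $\Sigma$.

Let $(y,\alpha)\in\Sigma$ with $y\notin N$ and $\alpha>0$. The set $h^{-1}(y,\alpha)\cap W_{y^\perp}$ is contained in $B$. By (4), a Lipschitz map sends it onto an $(n-1)$-dimensional space. Since $N$ is null on the sphere, we conclude that

$$
\mathcal H^{n-1}\big(B\cap h^{-1}(\zeta)\big)>0\quad\text{for all }\zeta\text{ in a set of positive $\mu$-measure}.\tag{5}
$$

On the other hand, $B\cap S$ is a countable union of bounded sets on which $h$ is $\theta$-Hölder. Let $E$ be one of them. It lies in a hyperplane if $\dim A<m$, and in the boundary of a convex body otherwise. The boundary of a convex body is a Lipschitz image of a sphere. In either case, for $0<\varepsilon<1$, we can cover $E$ by $O(\varepsilon^{1-m})$ subsets $Q_j\subset E$ of diameter at most $\varepsilon$.

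Each $h(Q_j)$ lies in a closed ball $Z_j$ of $\Sigma$ with $\mu(Z_j)=O(\varepsilon^{\theta n})$, uniformly in $j$. Let $\nu_\varepsilon(\zeta)$ be the number of indices $j$ with $\zeta\in Z_j$. Then

$$
\int_\Sigma\varepsilon^{n-1}\nu_\varepsilon\,d\mu=O\big(\varepsilon^{(1+\theta)n-m}\big)\longrightarrow0\qquad(\varepsilon\to0).
$$

By Fatou's lemma, along a fixed sequence $\varepsilon\to0$ we have $\liminf\varepsilon^{n-1}\nu_\varepsilon(\zeta)=0$ for almost every $\zeta$.

The set $E\cap h^{-1}(\zeta)$ is covered by at most $\nu_\varepsilon(\zeta)$ sets of diameter at most $\varepsilon$. It is therefore $\mathcal H^{n-1}$-null for almost every $\zeta$. Taking the union over the countably many sets $E$ contradicts (5). $\square$

Finally, we consider the class to which $c_0$ belongs. The last part of the proof adapts the usual Radon-type argument for sign patterns of linear forms.

**Theorem 21.** *If $n\ge2$ and $c$ is linearly constrained, then $m\ge2n+1$.*

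**Proof.** We first exclude alternative (b) of Theorem 18. Suppose that it holds, and fix a unit vector $y\notin N$. By (4), there are $w_1,\dots,w_{m+2}\in\operatorname{cl}A$ with

$$
\operatorname{dom}c_{w_j}=\{x:\langle x,y\rangle<j\}.
$$

Put $x_i:=(i-1)y$ for $1\le i\le m+2$. Each $g_{x_i}$ is negative on $A$, hence nonpositive on $\operatorname{cl}A$. It follows that $g_{x_i}(w_j)<0$ for $i\le j$ and $g_{x_i}(w_j)=0$ for $i>j$. The matrix $(g_{x_i}(w_j))$ is thus nonsingular. This yields $m+2$ linearly independent affine functions on $\mathbb R^m$, which is impossible.

Therefore $m\ge n+\dim A$, and only the case $\dim A=n$ remains. By Theorem 16, we may then translate the dual variable so that $A$ is a linear subspace. Each $g_x$ is negative on $A$, hence constant there. After multiplication by a positive number,

$$
g_x=\ell_x-1,
$$

where $\ell_x$ is linear and vanishes on $A$.

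Let $b_0,\dots,b_n$ be the barycentric coordinate functions of a simplex in $\mathbb R^n$. By Lemma 14(b), choose $w_0,\dots,w_n$ with $\operatorname{dom}c_{w_i}=\{x:b_i(x)<0\}$. It suffices to prove that these $n+1$ points are linearly independent modulo $A$.

Suppose that $\sum_i\lambda_iw_i\in A$ with $\lambda\ne0$. Changing all signs if necessary, assume that $\sum_i\lambda_i\ge0$. Then $I:=\{i:\lambda_i>0\}$ is nonempty. The only restriction on barycentric coordinates is that their sum is $1$, so there is $x$ with $b_i(x)\ge0$ exactly for $i\in I$. Thus $g_x(w_i)\ge0$ for $i\in I$, and $g_x(w_i)<0$ otherwise. Hence

$$
0\le\sum_i\lambda_ig_x(w_i)=\ell_x\Big(\sum_i\lambda_iw_i\Big)-\sum_i\lambda_i=-\sum_i\lambda_i\le0.
$$

The first inequality would be strict if some $\lambda_i$ were negative. So all $\lambda_i$ are nonnegative and their sum is zero, a contradiction. $\square$

## 5. The least dimension

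**Theorem 22.** *Let $n\ge2$. The least $m$ for which there is an e-coupling on $\mathbb R^n\times\mathbb R^m$ is*

(a) *$n+1$ among all e-couplings;*

(b) *$n+\lceil\theta n\rceil$ among the $\theta$-regular ones, for each $\theta\in(0,1]$;*

(c) *$2n$ among those with semialgebraic domain, and also among the irredundant ones;*

(d) *$2n+1$ among the linearly constrained ones.*

*In each case the minimum is attained by an upper semicontinuous coupling that gives every function the same second conjugate as $c_0$.*

**Proof.** Part (a) follows from Theorems 10 and 16, and part (b) from Theorems 12 and 20. In (c), the upper bound is Proposition 8, and the lower bounds come from Remark 6, Theorem 20 and Corollary 19. Part (d) follows from Remark 6 and Theorem 21. All the couplings used satisfy the hypotheses of Proposition 7 and are continuous on their open domains, which gives the last assertion. $\square$

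**Remark 23.** The assumption $n\ge2$ is needed in (d). For $n=1$, let $c(x,(p,s)):=xp$ if $p\arctan x<s$, and $c(x,(p,s)):=+\infty$ otherwise. Each $p>0$ can be paired with every open half-line unbounded to the left, and each $p<0$ with every open half-line unbounded to the right. Taking $s$ large gives the whole line. By Proposition 7, $c$ is a linearly constrained e-coupling on $\mathbb R\times\mathbb R^2$.
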